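# Positive Almost-Sure Termination Without Zero Tests: Complexity and Ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar and Sathiyanarayana proved that positive almost-sure termination (PAST) is $\Pi^1_1$-complete and that their proof rule needs all recursive ordinals. Both facts hold in *Knievel form*, where the only random operation is a fair coin that may halt the program. We ask what that coin can do in a language that is not Turing-complete: counter programs without zero tests, that is, vector addition systems with states. Nondeterminism is demonic and schedulers are deterministic.

In Knievel form, almost-sure termination of these programs is decidable. We prove that PAST is nevertheless $\Pi^0_3$-complete with nine counters, and that bounded termination is $\Sigma^0_2$-complete with seven. The $\Pi^0_3$ upper bound holds for all effective, finitely branching probabilistic systems that are monotone for a well-quasi-order. We also determine the ordinals that the proof rule needs: for programs with $d\ge2$ counters, their supremum is exactly $\omega^{d-1}$.

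## 1 Introduction

A *test-free program* is a finite control structure over counters that can be incremented and decremented but never inspected. Decrementing an empty counter stops the program. Such programs, also known as vector addition systems with states (VASS), arise when the guards of a program are replaced by nondeterministic choice. They are used as abstractions because termination and many other properties are decidable for them.

With probabilistic choice, there are three standard notions of termination. A program is AST if it terminates with probability one under each scheduler. It is PAST if each scheduler gives it a finite expected runtime. It is BAST if these expected runtimes have a common finite bound.

Majumdar and Sathiyanarayana [16] showed that in the Turing-complete language pGCL, PAST is $\Pi^1_1$-complete, and they gave a proof rule whose ranks go up to $\omega_1^{\mathsf{CK}}$. They also showed that, for PAST, one probabilistic instruction is enough:
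$$\mathtt{flip}\ \equiv\ \mathtt{skip}\oplus_{1/2}\mathtt{exit}.\tag{Knievel form}$$
Their lower bounds run a Turing machine between flips. How much of the difficulty remains if the program cannot do so?

A flip appears to add very little to a test-free program. It changes no counter, and every surviving execution has seen the same outcomes. A scheduler simply selects a run of an ordinary VASS. If the run is infinite and its first $n$ steps contain $m(n)$ flips, then AST requires $m(n)\to\infty$, while PAST requires $\sum_n2^{-m(n)}<\infty$. It is decidable whether all runs satisfy the first condition. We show that the same question for the second condition is complete for the third level of the arithmetical hierarchy.

| | pGCL [14, 16] | Test-free, Knievel form |
|---|---|---|
| AST | $\Pi^0_2$-complete | decidable (from [12]) |
| BAST | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |
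| PAST | $\Pi^1_1$-complete | $\Pi^0_3$-complete |
| Supremum of the ranks needed | $\omega_1^{\mathsf{CK}}$ | $\omega^\omega$ |

Our results are the following.

1. For test-free programs in Knievel form, PAST is $\Pi^0_3$-complete with nine counters and BAST is $\Sigma^0_2$-complete with seven. Hardness holds even for programs that are guaranteed to be AST.
2. For finitely branching monotone systems, with no restriction to Knievel form, failure of PAST is witnessed by a single self-covering state. For effective systems this puts PAST in $\Pi^0_3$ and shows that computable schedulers suffice to refute it.
3. Every PAST test-free program with $d\ge2$ counters satisfies the proof rule of [16] with ranks below $\omega^{d-1}$. No smaller ordinal works for all such programs, even in Knievel form. With one counter, PAST and BAST coincide.

## 2 A Two-Counter Example: PAST Is Not BAST

We write `loop {P}` for executing `P` as often as the scheduler likes, possibly never or forever.

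In Knievel form, a scheduler determines one *main run*, on which every flip is survived. The *survival probability* at a point of this run is $2^{-m}$, where $m$ counts the earlier flips. The *weight* of a run is the sum of the survival probabilities at its instructions. The expected runtime equals the weight of the main run.

Consider the following program $P_0$.

```
x += 1
loop { flip; flip; loop { x -= 1; y += 3 }; loop { y -= 1; x += 1 } }
loop { x -= 1;     loop { x -= 1; y += 1 }; loop { y -= 1; x += 1 } }
```

**Lemma 2.1.** From any initial counter values:

(a) every infinite main run that stays in $P_0$ has finite weight;

(b) there are main runs from the start to the end of $P_0$ of arbitrarily large weight.

*Proof.* The inner loops are finite, and each iteration of the second outer loop decreases $x+y$. An infinite run therefore stays in the first outer loop. Each iteration at most triples $x+y$, so iteration $i$ takes $O(3^i)$ steps at survival probability $O(4^{-i})$. This proves (a).

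For (b), perform $i$ iterations of the first outer loop with complete transfers, so that $x\ge N=3^i$. The second outer loop can then make $N$ iterations, of lengths at least $N,N-1,\dots,1$. The weight is at least $\frac12(9/4)^i$. ∎

Thus $P_0$ is PAST but not BAST. In Section 5, each pass through $P_0$ will cost the proof rule at least one unit of rank, and each further counter will multiply this lower bound by $\omega$.

The example also shows the obstacle to an undecidability proof. The scheduler may leave any transfer unfinished, and the program cannot notice. Our reduction will arrange that an incorrect computation loses a fixed fraction of a potential, while correct computations can lose arbitrarily little.

## 3 Test-Free Programs and Their Termination

### 3.1 Program Model

**Definition 3.1 (Systems).** A *system* has a countable set $S$ of states, including a terminal state $\bot$. Every other state has a finite, nonempty set of *moves*. A move is a finite list $(p_1,s_1),\dots,(p_k,s_k)$ of outcomes, with positive rational probabilities summing to one. A *history* records the moves and outcome indices so far. A *scheduler* maps each history that has not terminated to an available move.

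As in [16], schedulers do not randomize.

**Definition 3.2 (Test-free programs).** A *test-free program* has $d$ counters and a finite set $Q$ of locations. Its states are $\bot$ and the elements of $Q\times\mathbb N^d$. Each location carries one of the following instructions:

- increment a counter and go to a given location;
- decrement a counter and go to a given location, or go to $\bot$ if the counter is zero;
- choose nondeterministically between two locations;
- choose between two locations with fixed rational probabilities;
- `flip`, which goes to a given location or to $\bot$, each with probability $1/2$;
- `exit`, which goes to $\bot$.

Execution starts at a designated location with all counters zero. The program is in *Knievel form* if `flip` is its only probabilistic instruction.

Adding or subtracting a constant vector abbreviates a sequence of increments or decrements. Each instruction takes one step. Using the small-step semantics of [16] instead changes runtimes by at most a constant factor.

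### 3.2 Notions of Termination

Let $T$ be the number of steps until $\bot$ is reached. From a state $s$ under a scheduler $f$,
$$\mathbb E^f_s[T]=\sum_{i\ge0}\Pr\nolimits^f_s(T>i).$$
The state $s$ is *AST* if $\Pr^f_s(T<\infty)=1$ for all $f$. It is *PAST* if $\mathbb E^f_s[T]<\infty$ for all $f$, and *BAST* if $\sup_f\mathbb E^f_s[T]<\infty$. A program has one of these properties if its initial state does.

### 3.3 Order-Theoretic Preliminaries

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an infinite nondecreasing subsequence. In a wqo, every upward closed set is the upward closure of finitely many elements.

**Definition 3.3 (Monotone systems).** A system is *monotone* if $S$ carries a wqo $\le$ in which $\bot$ is strictly below all other states, and the following holds. Whenever $\bot\ne s\le s'$ and $(p_i,s_i)_i$ is a move of $s$, there is a move $(p_i,s'_i)_i$ of $s'$ with $s_i\le s'_i$ for all $i$. The system is *effective* if its moves and its order are computable from a finite description.

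By Dickson's lemma, test-free programs are monotone, with $(q,v)\le(q,v')$ when $v\le v'$ componentwise. They remain monotone if resets or transfers are added.

If $s\le s'$, any scheduler from $s$ can be *mimicked* from $s'$ by always choosing a matching move. For equal outcome indices, the run from $s'$ dominates the run from $s$ until the latter terminates.

We use the following theorem of de Jongh and Parikh [10].

**Theorem 3.4.** Every wqo $X$ has a *maximal order type* $o(X)$. This ordinal bounds the length of every transfinite sequence $(z_\alpha)$ in $X$ such that $\alpha<\beta$ implies $z_\beta\not\le z_\alpha$. The disjoint union of $m$ copies of $\mathbb N^k$ has maximal order type $\omega^k\cdot m$.

## 4 The Complexity of Test-Free Termination

For AST, decidability follows from known results.

**Proposition 4.1.** AST is decidable in exponential space for test-free programs in Knievel form.

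*Proof.* AST fails exactly when some infinite main run contains only finitely many flips. Habermehl [12] showed that one can decide in exponential space whether a labelled VASS has an infinite run accepted by a given Büchi automaton. ∎

The other two notions behave differently.

**Theorem 4.2.** For effective monotone systems, PAST is in $\Pi^0_3$ and BAST is in $\Sigma^0_2$. For test-free programs in Knievel form, PAST is $\Pi^0_3$-hard with nine counters and BAST is $\Sigma^0_2$-hard with seven. Both reductions produce only AST programs.

### Upper Bound

BAST says that there is a $K$ such that $\sum_{i<n}\Pr(T>i)\le K$ for all $n$ and all choices of moves in the first $n$ steps. This is a $\Sigma^0_2$ condition. For PAST we must eliminate the quantifier over schedulers.

Let $U\subseteq S\setminus\{\bot\}$. A *$K$-excursion from $s$ into $U$* consists of a number $n\ge1$ and a choice of moves for the histories of length less than $n$ from $s$, such that

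- $\sum_{i<n}\Pr(T>i)>K$, and
- with positive probability, the state after $n$ steps lies in $U$.

The next lemma isolates the tree-grafting argument from the completeness proof of [16].

**Lemma 4.3.** Suppose every state of $U$ has a $K$-excursion into $U$ for every $K$. Then no state from which $U$ is reachable is PAST.

*Proof.* We construct histories $\pi_0,\pi_1,\dots$ that end in $U$ and have probabilities $p_0,p_1,\dots>0$. Let $\pi_0$ be any history ending in $U$. After $\pi_k$, follow a $(1/p_k)$-excursion. Let $\pi_{k+1}$ extend $\pi_k$ by a full-length branch of this excursion that ends in $U$. On all remaining histories, choose the first available move.

The times $i$ with $|\pi_k|\le i<|\pi_{k+1}|$ contribute at least $p_k\cdot(1/p_k)=1$ to $\sum_i\Pr(T>i)$. These intervals are disjoint, so the sum diverges. ∎

**Theorem 4.4 (Self-covering criterion).** A state $s_0$ of a monotone system is not PAST if and only if some state $s\ne\bot$ reachable from $s_0$ has, for every $K$, a $K$-excursion into ${\uparrow}s=\{s':s'\ge s\}$.

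*Proof.* Suppose such an $s$ exists. By mimicking, every state of ${\uparrow}s$ has $K$-excursions into ${\uparrow}s$ for all $K$. Lemma 4.3 applies.

Conversely, let $\mathbb E^f_{s_0}[T]=\infty$. Call a history under $f$ *heavy* if the conditional expected remaining runtime after it is infinite. A move has finitely many outcomes, so every heavy history has a heavy one-step extension. We obtain an infinite branch of heavy histories, through nonterminal states $s_0,s_1,\dots$.

Since $\le$ is a wqo, there is an $i$ such that $s_i\le s_j$ for infinitely many $j>i$. For each such $j$, follow $f$ for $j-i$ steps from the $i$th history of the branch. This ends in ${\uparrow}s_i$ with positive probability. As $j$ grows, the truncated runtime sums tend to infinity, because the $i$th history is heavy. So $s=s_i$ is as required. ∎

In an effective system, an excursion is a finite object that can be checked by an algorithm. The criterion has the form
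$$\exists\,(s\text{ and a path to }s)\quad\forall K\quad\exists\,\text{an excursion}.$$
Hence PAST is in $\Pi^0_3$. Once $s$ is fixed, the excursions in Lemma 4.3 can be found by search. Thus *if an effective monotone system is not PAST, some computable scheduler has infinite expected runtime.*

### Lower Bound: Recursion-Theoretic Preliminaries

A *machine* $A$ is a finite directed graph with an entry vertex and a final vertex, the latter having no outgoing edges. Edges are labelled $\mathsf{inc}_i$, $\mathsf{dec}_i$, $\mathsf{zero}_i$ for $i\in\{1,2\}$, or $\mathsf{read}$. The labels act on two registers $c_1,c_2$, initially zero. The label $\mathsf{read}$ does nothing.

A path from the entry to the final vertex is *valid* if it never decrements a zero register and uses $\mathsf{zero}_i$ only when $c_i=0$. Its *output* is the final value of $c_1$. Let $\mathrm{Out}_n(A)$ be the set of outputs of valid paths with at most $n$ reads.

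**Lemma 4.5.** It is $\Pi^0_3$-hard to decide whether $\mathrm{Out}_n(A)$ is finite for every $n$. For machines without reads, it is $\Sigma^0_2$-hard to decide whether $\mathrm{Out}_0(A)$ is finite.

*Proof.* Finiteness of the recursively enumerable set $W_z$ is $\Sigma^0_2$-complete [18]. Every $\Pi^0_3$ set therefore has the form $\{z:\forall n\ W_{\varphi(z,n)}\text{ is finite}\}$ with $\varphi$ computable.

Given $z$, construct a nondeterministic register machine that performs and counts some number $n$ of reads, guesses $K$, and waits for $K$ to appear in $W_{\varphi(z,n)}$. It then stops with $K$ in its first register and zero in the others.

Minsky's simulation [17] stores register values $r_1,r_2,r_3,\dots$ as $c_1=2^{r_1}3^{r_2}5^{r_3}\cdots$ and replaces each instruction by a two-register subroutine. It leaves nondeterministic branching and reads intact. The resulting machine satisfies
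$$\mathrm{Out}_n(A)=\{2^K:K\in W_{\varphi(z,n')}\text{ for some }n'\le n\}.$$
For the second claim, omit the reads and enumerate $W_z$. ∎

### Lower Bound: Reduction

From $A$ we construct a program $P_A$ with the nine counters $x=(x_0,x_1,x_2)$, $y=(y_0,y_1,y_2)$, $t$, $a$ and $b$. We call $X_j=x_j+y_j$ the $j$th *mass*. The registers of $A$ are represented by ratios of masses:
$$X_i/X_0\approx8^{c_i}\qquad(i=1,2).$$

An *operation* $\iota$ is given by finitely many rules $u\to v$ with $u,v\in\mathbb N^3$. We use two macros, in which all choices are nondeterministic.

```
step(ι):  loop { choose a rule u → v of ι;  x -= u;  y += v }
          loop { choose j;  y_j -= 1;  x_j += 1 }

paid(ι):  step(ι);  flip six times;  t += 1
```

The operations are listed below. Here $\{i,i'\}=\{1,2\}$, the vectors $e_0,e_1,e_2$ are the unit vectors, and $\mathbf 1=(1,1,1)$.

| $\iota$ | Rules | $(\lambda_0,\lambda_i,\lambda_{i'})$ | Consequence |
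|---|---|---|---|
| $\mathsf{inc}_i$ | $e_0\to4e_0$; $\ e_i\to32e_i$; $\ e_{i'}\to4e_{i'}$ | $(4,32,4)$ | |
| $\mathsf{dec}_i$ | $e_0+8e_i\to16e_0+16e_i$; $\ e_i\to2e_i$; $\ e_{i'}\to16e_{i'}$ | $(16,2,16)$ | $k_i\ge8k_0$ |
| $\mathsf{zero}_i$ | $e_0+e_i\to8e_0+8e_i$; $\ e_{i'}\to8e_{i'}$ | $(8,8,8)$ | $k_i=k_0$ |
| $\mathsf{sync}$ | $\mathbf 1\to8\cdot\mathbf 1$ | $(8,8,8)$ | $k_0=k_1=k_2$ |
| $\mathsf{toll}$ | $e_0+e_1\to8e_0+e_1$; $\ e_1\to8e_1$; $\ e_2\to8e_2$ | $(8,8,8)$ | $k_0+k_1\le X_1$ |

In one execution of `step`, $k_j$ denotes the number of units of $x_j$ that are each replaced by $\lambda_j$ units of $y_j$. The first rule of $\mathsf{toll}$ merely moves its unit of $x_1$, and this unit is not counted in $k_1$. The last column follows from the rules.

A completed `step` changes the masses from $X_j$ to
$$X'_j=X_j+(\lambda_j-1)k_j,\qquad0\le k_j\le X_j.\tag{1}$$
This holds however many units the scheduler leaves behind in $y$. We call $r_j=X'_j/(\lambda_jX_j)\in(0,1]$ the *efficiency* of the step on mass $j$. For every operation, $\lambda_0\lambda_1\lambda_2=8^3$ and $2\le\lambda_j\le32$.

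The program $P_A$ is:

```
1   x += (1,1,1)
2   loop { flip; a += 1 }
3   repeat forever:
4       loop { b -= 1; a += 1 }
5       paid(sync)
6       follow a path of A from the entry to the final vertex:
            on read:               a -= 1; b += 1
            on any other label ι:  paid(ι)
7       paid(toll)
8       loop { choose i; paid(dec_i) }
9       loop { t -= 1; step(sync) }
```

In line 6 the scheduler chooses the edges, and the program exits at a dead end. An execution of lines 4–9 is a *round*. If line 2 ends with $a=n$, then $a+b$ never again exceeds $n$, so each round has at most $n$ reads. By (1), all masses stay at least $1$.

The construction has three parts. The simulation in line 6 can be efficient only if the path is valid. The toll forces a loss that shrinks as the output grows. Line 9 refunds the surplus flips recorded in $t$; this surplus makes the weight of a never-ending round converge.

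The loops inside `step` are finite, as are lines 4 and 9 and every sequence of consecutive reads. Hence every infinite main run contains infinitely many flips, and **$P_A$ is AST for every $A$.**

The *yield* $\eta$ of a completed round is the product of $r_0r_1r_2$ over all executions of `step` in it.

**Lemma 4.6.** If $\eta>3/4$, then the path followed in line 6 is valid, and its output $c$ satisfies $\eta\le1-8^{-c-1}$.

*Proof.* Every subproduct of the efficiencies in the round exceeds $3/4$. If $k_j\le X_j/2$ in some step, then (1) gives $r_j\le(\lambda_j+1)/(2\lambda_j)\le3/4$. Therefore
$$k_j>X_j/2\quad\text{for every }j\text{ and every step of the round.}\tag{2}$$
In line 5 we have $k_0=k_1=k_2$. Together with (2) and $k_j\le X_j$, this gives $1/2<X_i/X_0<2$ at the start of the round.

Let $c_i$ be the number of $\mathsf{inc}_i$ operations minus the number of $\mathsf{dec}_i$ operations so far in the round. A step multiplies $X_i/X_0$ by $(\lambda_i/\lambda_0)(r_i/r_0)$. The factor $\lambda_i/\lambda_0$ is $8$ for $\mathsf{inc}_i$, $1/8$ for $\mathsf{dec}_i$, and $1$ otherwise. The accumulated product of the factors $r_i/r_0$ lies between $3/4$ and $4/3$. So, between steps,
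$$\tfrac38\cdot8^{c_i}<X_i/X_0<\tfrac83\cdot8^{c_i}.\tag{3}$$

If $\mathsf{dec}_i$ is executed with $c_i=0$, then $8k_0\le k_i\le X_i<\frac83X_0$, so $k_0<X_0/3$. If $\mathsf{zero}_i$ is executed with $c_i\ge1$, then $k_i=k_0\le X_0<X_i/3$. Both contradict (2), so the path is valid.

At the toll, (2) and (3) give $k_0>X_0/2>\frac3{16}8^{-c}X_1$. Since $k_1\le X_1-k_0$,
$$\eta\le r_1=\frac{X_1+7k_1}{8X_1}\le1-\frac{7k_0}{8X_1}<1-\frac{21}{128}\,8^{-c}<1-8^{-c-1}.\qquad∎$$

**Lemma 4.7.** Suppose $\mathrm{Out}_n(A)$ is finite. For main runs that leave line 2 with $a=n$, the weight accumulated afterwards is bounded by a constant depending only on $A$ and $n$.

*Proof.* Let $c^*\ge0$ bound $\mathrm{Out}_n(A)$, and put $\theta=(1-8^{-c^*-1})^{1/3}<1$. Since $\theta^3>3/4$, Lemma 4.6 shows that every completed round has yield at most $\theta^3$.

A *paid block* is an execution of `paid`. A *refund block* is an iteration of the loop in line 9. Let $w$ be the current survival probability, and put
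$$|X|=X_0+X_1+X_2,\qquad G=(X_0X_1X_2)^{1/3},\qquad\Phi=w\,G\,8^t.$$
We evaluate these quantities at the starts of blocks. Sums over blocks include a final unfinished block, if there is one.

*The potential.* A completed `step` multiplies $G$ by $8(r_0r_1r_2)^{1/3}$. A paid block also multiplies $w$ by $1/64$ and $8^t$ by $8$. A refund block also divides $8^t$ by $8$. Either kind of block thus multiplies $\Phi$ by $(r_0r_1r_2)^{1/3}\le1$. Initially $\Phi\le1$, so $\Phi\le\theta^{m-1}$ at every block of round $m$.

*Refund blocks.* The refund blocks of one round start with distinct values of $t\ge0$, and $wG=\Phi\,8^{-t}$. Hence
$$Z:=\sum_{\text{refund blocks}}wG\ \le\ \frac87\sum_{m\ge1}\theta^{m-1}=\frac8{7(1-\theta)}.$$

*Paid blocks.* A completed paid block multiplies $w|X|$ by at most $32/64$. A completed refund block increases $w|X|$ by $21wk_0$, which is at most $21wG$ because $k_0=k_1=k_2\le\min_jX_j\le G$. Initially $w|X|\le3$. Telescoping gives
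$$Z':=\sum_{\text{paid blocks}}w|X|\ \le\ 2(3+21Z).$$

*Counting instructions.* The first loop of `step` completes at most $|X|$ iterations in a paid block, and at most $G$ in a refund block. Each completed iteration of the second loop removes a unit from $y$. Charge it to the iteration of a first loop that produced that unit. The producing iteration had at least the same survival probability, and it produced at most $32$ units.

There remain $O(1)$ instructions per block, and $O(n+1)$ instructions in each stretch outside the blocks. Since $|X|\ge1$ and $G\ge1$, the total weight is $O\big((n+1)(1+Z+Z')\big)$, with a constant depending only on $A$. ∎

**Lemma 4.8.** If $\mathrm{Out}_n(A)$ is infinite for some $n$, then $P_A$ is not PAST.

*Proof.* For an integer $M\ge1$, say that a state *represents $(c_1,c_2)$ at scale $M$* if
$$x\ge M\cdot(1,8^{c_1},8^{c_2}).$$
In every `step`, our scheduler applies rules whose left sides sum to exactly this vector, and then empties $y$ into $x$.

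By inspection of the table, this is always possible for $\mathsf{inc}_i$. It is possible for $\mathsf{dec}_i$ if $c_i\ge1$, for $\mathsf{zero}_i$ if $c_i=0$, and for $\mathsf{sync}$ if $c_1=c_2=0$. In each case the new state represents the updated registers at scale $\lambda_0M$.

For the toll with $c_1=c\ge1$, apply its three rules $M$, $(8^c-1)M$ and $8^{c_2}M$ times. Afterwards $x\ge8M\cdot(1,8^c-1,8^{c_2})$. The same registers are therefore represented at scale $M'=\lfloor8M(1-8^{-c})\rfloor$. The round has simulated at least $c$ increments, so $M\ge4^c$. It follows that $M'\ge8M(1-2^{-c})$.

The scheduler leaves line 2 with $a=n$. Round $m$ starts with $t=0$ and survival probability $w_m$, in a state representing $(0,0)$ at a scale $M_m$, where $M_1=1$. In this round, the scheduler does the following:

1. It moves all of $b$ back to $a$ and executes line 5.
2. It follows a valid path with at most $n$ reads and output at least $m$, and pays the toll.
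3. It returns both registers to zero in line 8.
4. It empties $t$ in line 9.

Let $\ell$ be the number of paid blocks in the round. The round has equally many increments and decrements, and $4\cdot16=8^2$. So the paid blocks multiply the scale by at least $8^\ell(1-2^{-m})$. The $\ell$ refund blocks multiply it by $8^\ell$, and the flips multiply the survival probability by $64^{-\ell}$. Hence
$$w_{m+1}M_{m+1}\ge(1-2^{-m})\,w_mM_m.$$
Since $\prod_{m\ge1}(1-2^{-m})>0$, the numbers $w_mM_m$ are bounded away from zero. Line 5 of round $m$ alone has weight at least $w_mM_m$, so the expected runtime is infinite. ∎

*Proof of Theorem 4.2.* The upper bounds were proved above. Lines 1 and 2 contribute bounded weight, even if line 2 is never left. By Lemmas 4.7 and 4.8,
$$P_A\text{ is PAST}\iff\mathrm{Out}_n(A)\text{ is finite for every }n.$$
Lemma 4.5 gives $\Pi^0_3$-hardness.

If $A$ has no reads, delete lines 2 and 4 and the counters $a,b$. Both lemmas apply with $n=0$. The resulting seven-counter program is BAST if $\mathrm{Out}_0(A)$ is finite, and is not even PAST otherwise. This gives $\Sigma^0_2$-hardness. ∎

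**Corollary 4.9.** There is a computable translation of pGCL programs into seven-counter test-free programs in Knievel form that preserves and reflects BAST. No computable translation of pGCL into effective monotone systems preserves and reflects PAST.

*Proof.* For pGCL, BAST is in $\Sigma^0_2$, whereas PAST is $\Pi^1_1$-complete [16] and hence not in $\Pi^0_3$. Apply Theorem 4.2. ∎

## 5 The Ordinals of the Proof Rule

The proof rule of [16] asks for an ordinal-valued function $g$ on the reachable states that vanishes exactly at terminal states. For each nonterminal reachable $s$, it also asks for a ranking supermartingale. This certifies that the expected time from $s$ to $\{s':g(s')<g(s)\}$ is bounded over all schedulers. The rule is complete for PAST, and it is sound in Knievel form.

We say that a PAST program *needs rank $\alpha$* if $\alpha$ is the least value that such a function $g$ can give to its initial state.

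**Theorem 5.1.** Let $d\ge2$.

(a) Every PAST test-free program with $d$ counters needs a rank below $\omega^{d-1}$.

(b) For every $m\ge1$, some PAST test-free program in Knievel form with $d$ counters needs a rank of at least $\omega^{d-2}\cdot m$.

For test-free programs with at most one counter, PAST and BAST coincide.

### 5.1 The Least Rank

Fix a monotone system. For a set $D\ni\bot$, let $T_D$ be the first time at which the run is in $D$, and put $h_D(s)=\sup_f\mathbb E^f_s[T_D]$. Define $D_0=\{\bot\}$ and, for $\alpha\ge1$,
$$D_{<\alpha}=\bigcup_{\beta<\alpha}D_\beta,\qquad D_\alpha=\{s:h_{D_{<\alpha}}(s)<\infty\}.$$
This is the increasing hierarchy used in [16]. Let $\rho(s)$ be the least $\alpha$ with $s\in D_\alpha$, or $\infty$ if there is none. The $\alpha$th *level* is $L_\alpha=\{s:\rho(s)=\alpha\}$.

**Lemma 5.2.**

1. $\rho$ does not increase along transitions.
2. If $s\le s'$, then $\rho(s)\le\rho(s')$.
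3. The ordinals $\alpha$ with $L_\alpha\ne\emptyset$ form an initial segment.
4. If $s$ is PAST, then $\rho(s)\ne\infty$.
5. A PAST program with initial state $s_0$ needs exactly rank $\rho(s_0)$.

*Proof.* (1) Let $\rho(s)=\alpha\ge1$ and $h=h_{D_{<\alpha}}$. Every move $(p_i,s_i)_i$ of $s$ satisfies
$$h(s)\ge1+\sum_ip_i\,h(s_i).\tag{4}$$
So every $h(s_i)$ is finite, that is, $s_i\in D_\alpha$.

(2) If $D$ is downward closed, mimicking shows that $h_D$ is monotone. By induction, every $D_\alpha$ is downward closed.

(3) If $D_\alpha=D_{<\alpha}$, all later sets of the hierarchy are equal to it.

(4) Let $D$ be the set at which the hierarchy stabilizes, and let $U=S\setminus D$. Then $h_D=\infty$ on $U$. Given $s\in U$ and $K\ge0$, choose a scheduler with $\mathbb E[T_D]>K+1$. Take the least $n$ with $\sum_{i\le n}\Pr(T_D>i)>K+1$. Then $n\ge1$, the last term is positive, and the earlier terms sum to more than $K$. Since $T\ge T_D$, this is a $K$-excursion into $U$. By Lemma 4.3, no state of $U$ is PAST.

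(5) If $g$ satisfies the rule, induction on $g(s)$ gives $s\in D_{g(s)}$, so $g\ge\rho$. Conversely, $\rho$ satisfies the rule. For a state of rank $\alpha\ge1$, the function $h_{D_{<\alpha}}$ is finite on all states reachable from it, by (1). It vanishes exactly on $D_{<\alpha}$ and satisfies inequality (4) elsewhere, so it provides the required supermartingale. ∎

Choosing one state from each level and applying Theorem 3.4 already shows that $\rho(s)<o(S)$ for every PAST state of a monotone system. For test-free programs with $d\ge1$ counters, this bound is $\omega^d\cdot|Q|$. We now lower its exponent by two.

### 5.2 Each Level Below the Top Contains a Quadrant

A *quadrant* is the set of all states obtained from one nonterminal state by increasing two fixed counters by arbitrary amounts.

**Lemma 5.3.** In a test-free program, if $\alpha\ge1$ and $L_{\alpha+1}\ne\emptyset$, then $L_\alpha$ contains a quadrant.

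*Proof.* Write $D=D_{<\alpha}$ and $h=h_D$. Let $\|s\|$ be the largest counter value of $s$, with $\|\bot\|=0$.

The complements of $D$ and $D_\alpha$ are upward closed, so they have finitely many minimal elements. Hence there is an $H\ge1$ such that membership of $(q,v)$ in $D$ and in $D_\alpha$ depends only on $q$ and the numbers $\min(v_i,H)$.

Suppose $L_\alpha$ contains no quadrant. Then each state of $L_\alpha$ has at most one counter of value at least $H$. The function $h$ is finite on $L_\alpha$. Let $C\ge0$ bound it on the finitely many states of $L_\alpha$ of norm at most $H+1$. We claim that
$$h(s)\le C(\|s\|+1)\qquad\text{for all }s\in D_\alpha.\tag{5}$$

This is trivial on $D$, and on states of norm at most $H+1$. We proceed by induction on the norm. Let $s\in L_\alpha$ have norm $N>H+1$, attained at counter $i$. Lower this counter to $H+1$ to obtain $s^\circ$. Then $s^\circ\in L_\alpha$ and $\|s^\circ\|=H+1$.

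Run any scheduler from $s$ until the first time $\nu$ at which the state is in $D$ or counter $i$ equals $N-1$. Make the same choices from $s^\circ$, with the same random outcomes. Before time $\nu$, the two runs differ only by a constant in counter $i$, and that counter exceeds $H$ in both. So the run from $s^\circ$ is not in $D$ before time $\nu$. It follows that $\mathbb E[\nu]\le h(s^\circ)\le C$.

At time $\nu$, the run from $s$ is in $D$, or it is in $L_\alpha$ by Lemma 5.2(1). In the second case counter $i$ equals $N-1\ge H$, so all other counters are below $H$ and the norm is $N-1$. The induction hypothesis gives $h(s)\le C+CN$, proving (5).

Now take $s\in L_{\alpha+1}$, and let $E=h_{D_\alpha}(s)<\infty$. A step changes the norm of a nonterminating run by at most one. On entering $D_\alpha$, the norm is therefore at most $\|s\|+T_{D_\alpha}$. By (5),
$$h(s)\le E+C(\|s\|+E+1)<\infty.$$
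Thus $s\in D_\alpha$, a contradiction. ∎

*Proof of Theorem 5.1(a) and the one-counter case.* With at most one counter there are no quadrants, so $L_2=\emptyset$. By Lemma 5.2, every PAST state lies in $D_1$, which is the set of BAST states.

Let $d\ge2$, and let the initial state have rank $\gamma$. For each $\alpha$ with $1\le\alpha<\gamma$, Lemmas 5.2(3) and 5.3 give a quadrant in $L_\alpha$. Let $z_\alpha$ record its location, its pair of free counters, and the values of the other $d-2$ counters. Then $z_\alpha$ lies in a disjoint union of $|Q|\binom d2$ copies of $\mathbb N^{d-2}$.

Suppose $\alpha<\beta$ and $z_\beta\le z_\alpha$. By making the two free counters large, we find a state of $L_\alpha$ above a state of $L_\beta$. This contradicts Lemma 5.2(2). Theorem 3.4 therefore gives
$$\gamma\le1+\omega^{d-2}\cdot|Q|\tbinom d2<\omega^{d-1}.\qquad∎$$

### 5.3 Climbing to $\omega^{d-1}$

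Starting with the program $P_0$ of Section 2, define $P_j$ for $j\ge1$ by

```
loop { flip; a_j += 1 }
loop { a_j -= 1; P_{j-1} }
```

It is in Knievel form and uses the $j+2$ counters $x,y,a_1,\dots,a_j$.

**Lemma 5.4.** From any counter values, every infinite main run that stays in $P_j$ has finite weight.

*Proof.* For $j=0$ this is Lemma 2.1(a). Let $j\ge1$. A run that stays in the first loop has weight bounded by a geometric series. Any other run enters $P_{j-1}$ only finitely often, since $P_{j-1}$ does not change $a_j$. After a finite prefix it stays inside $P_{j-1}$, and the induction hypothesis applies. ∎

**Lemma 5.5.** Consider an occurrence of $P_j$ in a test-free program, and fix the values of the counters it does not use. Suppose all states at its end with these values have rank at least $\alpha\ge1$. Then all states at its start with these values have rank at least $\alpha+\omega^j$.

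*Proof.* We use induction on $j$. For $j=0$, Lemma 2.1(b) gives runs of unbounded weight from the starting state $s$ to the end of $P_0$. By Lemma 5.2(1), all states on these runs have rank at least $\alpha$. Hence $h_{D_{<\alpha}}(s)=\infty$, and $\rho(s)\ge\alpha+1$.

Let $j\ge1$. We show by induction on $n$ that every state at the head of the second loop with $a_j=n$, and with the fixed values, has rank at least $\alpha+\omega^{j-1}\cdot n$.

For $n=0$, the scheduler can leave the loop, and Lemma 5.2(1) applies. For $n+1$, the scheduler can decrement $a_j$ and enter $P_{j-1}$. The end of $P_{j-1}$ is the loop head with $a_j=n$. So the statement for $j-1$ gives rank at least $\alpha+\omega^{j-1}\cdot n+\omega^{j-1}$.

From the start of $P_j$, the head of the second loop is reachable with arbitrarily large $a_j$. The starting rank is therefore at least $\sup_n(\alpha+\omega^{j-1}\cdot n)=\alpha+\omega^j$. ∎

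*Proof of Theorem 5.1(b).* Run $m$ copies of $P_{d-2}$ in sequence on the same $d$ counters, followed by `exit`. An infinite main run eventually stays in one copy, so the program is PAST by Lemma 5.4. States at the final `exit` have rank $1$. Applying Lemma 5.5 once for each copy shows that the initial rank is at least $1+\omega^{d-2}\cdot m\ge\omega^{d-2}\cdot m$. ∎

Over all $d$, the ranks needed by test-free programs thus have supremum exactly $\omega^\omega$.

## 6 Related Work

**Probabilistic Termination.** The closest work is that of Majumdar and Sathiyanarayana [16]. Knievel form, the proof rule, the hierarchy $(D_\alpha)$, and the argument behind Lemmas 4.3 and 5.2(4) come from there. Kaminski, Katoen and Matheja [14] classified termination for Turing-complete probabilistic programs without nondeterminism, using long waits to offset small probabilities. They found PAST to be $\Sigma^0_2$-complete on one input and $\Pi^0_3$-complete on all inputs. The lower bounds of both papers rely on exact simulation of arbitrary programs, which is unavailable here.

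**Vector Addition Systems.** Our programs are essentially the probabilistic VASS with nondeterminism of Brázdil et al. [7]. They decide, for strongly connected systems among others, whether the expected termination time is asymptotically linear. Ajdarów and Kučera [3] and Ajdarów [2] study asymptotic bounds that hold with high probability. These works concern growth in the size of the input, whereas Theorem 4.2 concerns finiteness from one state.

Abdulla et al. [1] prove undecidability of qualitative objectives in a model where an empty counter can disable a probabilistic transition. They prove almost-sure and limit-sure reachability decidable when only the scheduler changes the counters. Our hard instances are of this second kind. Faure et al. [11] study coverability probabilities for Markov chains over well-structured systems. We know of no earlier classification of PAST or BAST for VASS.

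**Techniques.** Multiplication by transfer loops is classical [13]. Czerwiński et al. [9] use ratios between counters to enforce zero tests, relying on an exact final configuration to detect errors. We have no such final check, and use the potential $\Phi$ instead.

Two further ideas come from probabilistic automata. Condon and Lipton [8], following Freivalds, check counter machines by comparing quantities that are exponential in the register values. Baier, Bertrand and Größer [4] repeat rounds with vanishing losses so that an infinite product stays positive. The boundedness problem for matrix products, shown undecidable by Blondel and Tsitsiklis [6], is a relative of BAST in our setting.

Theorem 4.4 is a probabilistic counterpart of the self-covering argument that goes back to Karp and Miller [15]. Blass and Gurevich [5] used maximal order types to bound the ordinal heights of terminating programs. Lemma 5.3 supplies the additional step that makes such a bound exact here.

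## 7 Conclusions

A coin that can only halt the program makes finiteness of the expected runtime undecidable for vector addition systems. For BAST, it restores the full difficulty of a Turing-complete language. For PAST, monotonicity lowers the complexity from $\Pi^1_1$ to exactly $\Pi^0_3$, and the ordinals from $\omega_1^{\mathsf{CK}}$ to exactly $\omega^\omega$.

The ordinal bound $\omega^{d-1}$ is tight for every $d\ge2$. We do not know the least number of counters for which PAST is undecidable in Knievel form; our reduction shows that it is at most seven.
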